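# On the best possible semilocal convergence analysis for the inverse-free Jarratt method

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyros, Cho and Khattri analysed the inverse-free Jarratt method by means of a center-Lipschitz constant $M_0$ and a constant $K$ built from bounds $M,N,L$ on higher derivatives. We determine how far each part of their analysis can be improved in general Banach spaces.

For $M,N>0$, the quadratic majorant with constant $K$ is valid for all admissible operators and all initial Newton corrections $\eta\le1/(2K)$ if and only if $K^3\ge M^3+\frac2{15}MN+\frac1{135}L$.

Under the center-Lipschitz condition alone, we find the optimal majorizing sequence and the exact threshold $\kappa\in[0.190,0.191]$. If $M_0\eta<\kappa$ and the domain contains an explicit ball, the method converges, however large $K$ is. Above $\kappa$, it can enter a cycle on a smooth finite-dimensional problem. For operators on the ball of radius $1/M_0$ with $K/M_0\le\rho$, the threshold is $\kappa+\Theta(1/\rho)$ as $\rho\to\infty$.

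**MSC:** 65H10; 65J15; 47J25

**Keywords:** Jarratt method; Banach space; center-Lipschitz condition; majorizing sequence; lower bounds

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We consider the equation
$$F(x)=0\tag{1.1}$$
and the inverse-free variant (JM) [2] of Jarratt's fourth-order method [7]:
$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=x_n+\tfrac23(y_n-x_n),\\
B_n&=F'(x_n)^{-1}\big(F'(z_n)-F'(x_n)\big),\\
x_{n+1}&=y_n-\tfrac34B_n\big(I-\tfrac32B_n\big)(y_n-x_n).
\end{aligned}\tag{1.2}$$
We write $\bar U(x,r)$ for a closed ball. The following conditions are understood to hold for all $x,y\in\mathcal D$, with $\eta,M_0>0$.

- **(A)** $\Gamma=F'(x_0)^{-1}$ exists and $\|\Gamma F(x_0)\|\le\eta$.
- **(B)** $F$ is three times differentiable, $\|\Gamma F''(x)\|\le M$, $\|\Gamma F'''(x)\|\le N$ and $\|\Gamma(F'''(x)-F'''(y))\|\le L\|x-y\|$.
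- **(C)** $\|\Gamma(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|$.

Under (A) and (B), Argyros, Chen and Qian [2] compared (JM) with the same iteration applied to $g(t)=\frac K2t^2-t+\eta$. Their theorem, restated as [1, Theorem 2.1], requires
$$K^3\ge M^3+\tfrac16MN+\tfrac{13}{36}L,\qquad K\eta\le0.46568.\tag{1.3}$$
Here we read the denominator $36M^2$ in [1, (2.6)] as $36M^3$, as scaling requires. Other sufficient conditions were obtained from recurrence relations in [5]. Local convergence under Hölder conditions on $F'$ is treated in [3].

Argyros, Cho and Khattri [1] observed that $K/M_0$ can be arbitrarily large, and built $M_0$ into the majorizing sequences. Their condition (3.2) still forces $M\eta<1$. Hence the values of $M_0\eta$ that they cover shrink to zero as $M/M_0$ grows. For Newton's method, sufficient conditions that use only (A) and (C) are known [4, 6]. We know of no such result for (JM), and of no lower bounds matching the results above.

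We ask what the best theorems of these two kinds are. Put
$$K_0=\Big(M^3+\tfrac2{15}MN+\tfrac1{135}L\Big)^{1/3}.\tag{1.4}$$
Section 2 shows that, for $M,N>0$, this is the least constant for which the comparison with $g$ always holds. Section 3 gives a convergence theorem under (A) and (C) alone. Section 4 shows that its error bounds and its threshold cannot be improved in general Banach spaces. It also finds the order of the gain that a large but finite bound on $K_0/M_0$ can bring.

Section 3 uses Kantorovich's majorant for the modified Newton method [8]. The examples in Section 4 live in $\ell_1^k$, that is, $\mathbb R^k$ with the sum norm. Testing estimates on polyhedral norms is a familiar device in the contractivity theory of Runge–Kutta methods [9]. We often use the fact that a multilinear map on $\ell_1^k$ attains its norm at a tuple of basis vectors.

## 2 Semilocal convergence analysis of (JM) with the least constant $K$

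For $K\eta\le\frac12$, let $v^*$ be the smaller zero of $g$. Let $v_n,w_n$ be the points $x_n,y_n$ produced by (JM) for $g$ from $v_0=0$.

**Theorem 2.1** *Let $M,N,K>0$ and $L\ge0$.*

*(1) Suppose that $K\ge K_0$, $K\eta\le\frac12$, (A) and (B) hold, and $\bar U(x_0,v^*)\subseteq\mathcal D$. Then (JM) is well defined and converges to a zero $x^*$ of $F$, and*
$$\|y_n-x_n\|\le w_n-v_n,\quad\|x_{n+1}-y_n\|\le v_{n+1}-w_n,\quad\|x_n-x^*\|\le v^*-v_n.\tag{2.1}$$

*(2) Suppose that $K<K_0$. For every sufficiently small $\eta$, some real polynomial satisfies the other hypotheses of (1) and has $|x_n-x^*|>v^*-v_n$ for all $n\ge1$.*

*Proof* (1) Suppose that $0\le v_n<v^*$. Put $a=1-Kv_n$, $\delta=w_n-v_n$ and $k=K\delta/a\in(0,\frac12]$. Then
$$v_{n+1}-v_n=\delta\big(1+\tfrac k2+\tfrac{k^2}2\big),\qquad v^*-v_n=\delta\,\frac{1-\sqrt{1-2k}}k=\delta\big(1+\tfrac k2+\tfrac{k^2}2+\tfrac{5k^3}8+\cdots\big).$$
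The series has positive coefficients. It follows that $v_n<w_n<v_{n+1}<v^*$ and $v_n\to v^*$.

Assume inductively that $\|x_n-x_0\|\le v_n$ and that $d=y_n-x_n$ has norm at most $\delta$. Since $M\le K$, the Banach lemma gives $\|F'(x_n)^{-1}F'(x_0)\|\le1/a$. Define
$$P(x)=x-F'(x_n)^{-1}F(x_n+x),\qquad G=\tfrac32P'(\tfrac23d)=-\tfrac32B_n.$$
Then $P(0)=d$ and $P'(0)=0$. The derivatives of $P$ obey the bounds in (B) with constants $M/a$, $N/a$, $L/a$.

Put $\mu=M\delta/a\le k$. We have $\|G\|\le\mu$ and $\|P'(d)\|\le\mu$. Hence $u=x_{n+1}-y_n=\frac12(G+G^2)d$ satisfies
$$\|u\|\le\tfrac12\mu(1+\mu)\delta\le v_{n+1}-w_n.$$
The vector $-F'(x_n)^{-1}F(x_{n+1})=P(d+u)-d-u$ equals
$$\big[P(d)-d-\tfrac12Gd\big]+\tfrac12(P'(d)-G)Gd+\tfrac12P'(d)G^2d+\big[P(d+u)-P(d)-P'(d)u\big].\tag{2.2}$$

The first bracket is the error of the Radau rule $\int_0^1f\approx\frac14f(0)+\frac34f(\frac23)$ for $f(\theta)=P'(\theta d)d$. This rule is exact for quadratics, and $f''$ has Lipschitz constant at most $L\delta^4/a$. Hermite interpolation at $0,\frac23,\frac23$ therefore bounds the bracket by
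$$\frac{L\delta^4}{6a}\int_0^1\theta(\theta-\tfrac23)^2\,d\theta=\frac{L\delta^4}{216a}.$$
Linear interpolation of $P'(\theta d)$ at $0$ and $\frac23$ gives $\|P'(d)-G\|\le N\delta^2/(6a)$. Thus the norm of (2.2) is at most
$$\frac{L\delta^4}{216a}+\frac{MN\delta^4}{12a^2}+\frac{\mu^3\delta}2+\frac{\mu^3(1+\mu)^2\delta}8.$$
Since $a\le1$ and $K\ge K_0$, the first two terms add up to at most $\frac58(k^3-\mu^3)\delta$. The total is therefore at most
$$\tfrac18(5k^3+2k^4+k^5)\delta=g(v_{n+1})/a,$$
where the equality is (2.2) for $g$.

The Banach lemma also gives $\|F'(x_{n+1})^{-1}F'(x_n)\|\le a/(1-Kv_{n+1})$. Hence $\|y_{n+1}-x_{n+1}\|\le w_{n+1}-v_{n+1}$, which closes the induction. Summation gives convergence and the last estimate in (2.1). The limit is a zero because $F'$ is bounded on the ball and $y_n-x_n\to0$.

(2) Take $x_0=0$, $\mathcal D=[-2\eta,2\eta]$ and
$$F(x)=x-\eta-\tfrac12(M-2N\eta)x^2-\tfrac16(N-2L\eta)x^3-\tfrac1{24}Lx^4.$$
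For small $\eta$, conditions (A) and (B) hold, and part (1) applies with the constant $K_0$. Put $d_n=y_n-x_n$. Up to errors $O(\eta)d_n^4$ that are uniform in $n$, the four terms of (2.2) equal $d_n^4$ times
$$\frac L{216},\qquad\frac{MN}{12},\qquad\frac{M^3}2,\qquad\frac{M^3}8.$$
This is the usual calculation of an asymptotic error constant. It gives
$$d_{n+1}=\big(\tfrac58K_0^3+O(\eta)\big)d_n^4,\qquad x^*-x_n=(1+O(\eta))d_n.$$
The same relations hold for $g$, with $K$ in place of $K_0$. Both sequences start with the correction $\eta$, so $K<K_0$ gives the claim. $\square$

The contributions of $N$ and $L$ cannot be reduced by changing the formula for $x_1$ either.

**Proposition 2.2** *Let $M,N>0$, $L\ge0$ and $b=\frac18M^3+\frac1{12}MN+\frac1{216}L$. Consider any rule that computes $x_1$ from $F(x_0)$, $F'(x_0)$ and $F'(z_0)$. As $\eta\to0$, its worst error over the maps on $\bar U(0,2\eta)\subset\ell_1^3$ that satisfy (A) and (B) with $x_0=0$ is at least $b\eta^4-O(\eta^5)$.*

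*Proof* Put $F_\pm(\xi)=\big(\xi_1-\eta,\ \xi_2-\frac12M'\xi_1^2,\ \xi_3\pm\psi(\xi)\big)$, where
$$\psi(\xi)=\frac M2\xi_2^2+\frac N2\xi_1\big(\xi_1-\tfrac23\eta\big)\xi_2+\frac L6\int_0^{\xi_1}\theta\big(\theta-\tfrac23\eta\big)^2d\theta.$$
On the ball, $\partial_{22}\psi=M$, $\partial_{112}\psi=N$ and $\partial_{1111}\psi=L$. The other partial derivatives of orders two and three are $O(\eta)$, and the other ones of order four vanish. Thus (B) holds for a suitable $M'=M-O(\eta)$.

Both $\psi$ and its gradient vanish at $0$, and the gradient vanishes at $z_0=(\frac23\eta,0,0)$. The rule therefore receives the same data from $F_+$ and $F_-$. Their zeros are $2b\eta^4+O(\eta^5)$ apart. $\square$

**Remarks 2.3** (1) Theorem 2.1(2) concerns the estimates (2.1). Convergence itself can hold under weaker conditions, as the next section shows.

(2) The sequence (3.5) of [1] has the coefficient $M^3/3$ where (2.2) gives $M^3/2$. The smaller value is not possible. For $F(x)=\frac M2x^2-x+\eta$ with $x_0=0$, $M_0=M$ and $N=L=0$, that sequence falls short of $|y_1-x_1|$ by $M^3\eta^4/(6(1-Mx_1))$. We make no use of it.

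## 3 Semilocal convergence analysis of (JM) using only the constant $M_0$

**Definition 3.1** For $h>0$, put $\varphi(t)=h+t^2/2$. For $0\le t<1$ and $s\ge0$, put
$$Q(t,s)=\frac t{1-t}-\frac{3(t+s)}{4(1-t)^2}+\frac{9(t+s)^2}{8(1-t)^3}+\frac32s.$$
For $0\le m\le t<1$ with $m\le\varphi(m)$, put
$$r=t+\varphi(t)-2m,\qquad s=\frac t3+\frac23\Big(\varphi(t)+\frac{tr}{1-t}\Big),\qquad\Psi(h,m,t)=\varphi(t)+Q(t,s)\,r.\tag{3.1}$$
Starting from $m_0=t_0=0$, define
$$m_{n+1}=\varphi(m_n),\qquad t_{n+1}=\Psi(h,m_n,t_n)\quad\text{as long as }t_n<1.\tag{3.2}$$
Let $r_n,s_n$ be the corresponding values of $r,s$. Finally, set
$$\kappa=\sup\{h>0:\ t_n<1\text{ for all }n\}.$$

The sequence $m_n$ is strictly increasing. For $h\le\frac12$, its limit is $m^*=1-\sqrt{1-2h}$.

The function $Q$ accounts for the cancellation among the noncommuting terms of (1.2).

**Lemma 3.2** *Let $E,Z$ be operators with $\|E\|\le t<1$ and $\|Z\|\le s$. Put*
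$$A=(I-E)^{-1},\qquad B=A(E-Z),\qquad T=\big(I-\tfrac34B+\tfrac98B^2\big)A.$$
*Then $\|T-I\|\le Q(t,s)$. Moreover, $Q$ is a power series with nonnegative coefficients and no constant term, and*
$$Q(t,s)\ge\frac t{4(1-t)},\qquad Q(t,t)\ge\frac t{1-t}.\tag{3.3}$$

*Proof* Insert $A=\sum_iE^i$ in
$$T=A-\tfrac34A(E-Z)A+\tfrac98A(E-Z)A(E-Z)A.$$
A word of length $k$ with $j$ letters $Z$ receives the coefficient
$$1-\tfrac34k+\tfrac98\tbinom k2\quad(j=0),\qquad\tfrac34-\tfrac98(k-1)\quad(j=1),\qquad\tfrac98\quad(j=2).\tag{3.4}$$
No other words occur. The sign of the coefficient is $(-1)^j$, except for the single word $Z$, whose coefficient is $\frac34$.

Now sum $|\text{coefficient}|\,t^{k-j}s^j$ over all nonempty words. The result is the scalar value of $T-1$ at $E=t$, $Z=-s$, plus $\frac32s$. This is $Q(t,s)$.

The coefficients with $j=0$ are at least $\frac14$, which gives the first inequality in (3.3). The scalar case $E=Z=t$ gives the second. $\square$

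In (3.1), the quantities $\varphi,r,s$ are nonnegative, increasing and convex in $t$. Lemma 3.2 therefore shows that $\Psi$ is increasing in $h$ and $t$, non-increasing in $m$, and strictly convex in $t$, with $\partial_t\Psi\ge t$. We also have
$$s\le\max\{t,\Psi(h,m,t)\}.\tag{3.5}$$
Indeed, if $s\ge t$, then $Q(t,s)\ge t/(1-t)$, and so $s\le\frac13t+\frac23\Psi$.

Write $e_n=t_n-m_n\ge0$ and $\Delta_n=m_{n+1}-m_n$.

**Lemma 3.3** *(1) Let $h=\lambda h'$ with $0<\lambda\le1$, and use primes for the sequences belonging to $h'$. Whenever $t_n'$ is defined, so is $t_n$, and*
$$t_n\le\lambda t_n',\qquad e_n\le\lambda^{n+1}e_n',\qquad\Delta_n\le\lambda^{n+1}\Delta_n'.$$

*(2) We have $0.190\le\kappa\le0.191$. For $h=0.19$, every $t_n$ is at most $0.24$.*

*(3) If $h>\kappa$, then $t_n$ increases strictly until it reaches a value $\ge1$.*

*Proof* (1) Clearly $m_n\le\lambda m_n'$. We have $\Delta_0=h$, $e_0=0$ and
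$$\begin{aligned}
\Delta_{n+1}&=\tfrac12(m_n+m_{n+1})\Delta_n,\\
r_n&=(1+m_n+\tfrac12e_n)e_n+\Delta_n,\\
e_{n+1}&=(m_n+\tfrac12e_n)e_n+Q(t_n,s_n)r_n.
\end{aligned}\tag{3.6}$$
If the assertions hold for $n$, then $r_n\le\lambda^{n+1}r_n'$, $s_n\le\lambda s_n'$ and $Q(t_n,s_n)\le\lambda Q(t_n',s_n')$. By (3.6), they hold for $n+1$.

(2) Table 1 lists the first terms for two values of $h$. They are rational numbers, shown to five decimals.

**Table 1** The sequences of Definition 3.1

| $h$ | $n$ | $m_n$ | $t_n$ | $r_n$ | $s_n$ | $Q(t_n,s_n)$ |
|---|---|---|---|---|---|---|
| 0.190 | 1 | 0.19000 | 0.21148 | 0.04384 | 0.21991 | 0.50472 |
| | 2 | 0.20805 | 0.23449 | 0.03588 | 0.23049 | 0.59915 |
| | 3 | 0.21164 | 0.23899 | 0.03426 | 0.23254 | 0.61976 |
| | 4 | 0.21240 | 0.23979 | 0.03375 | 0.23286 | 0.62340 |
| | 5 | 0.21256 | 0.23979 | | | |
| 0.191 | 1 | 0.19100 | 0.21272 | 0.04435 | 0.22131 | 0.51130 |
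| | 2 | 0.20924 | 0.23630 | 0.03674 | 0.23229 | 0.60988 |
| | 3 | 0.21289 | 0.24133 | | | |

Let $h=0.19$. Suppose that $m_n\ge0.2125$ and $t_n\le0.24$, as is true for $n=5$. Then $r_n\le0.0338$, $s_n\le0.233$ and $Q(t_n,s_n)\le0.625$. Hence
$$t_{n+1}\le0.2188+0.625\cdot0.0338<0.24.$$
By induction, $t_n\le0.24$ for all $n$.

Let $h=0.191$. Suppose that $m_n\ge0.2128$, $e_n\ge0.0284$ and $t_n<1$, as is true for $n=3$. Then $t_n\ge0.2412$, $r_n\ge1.227e_n$, $s_n\ge0.234$ and $Q(t_n,s_n)\ge0.631$. By (3.6),
$$e_{n+1}\ge(0.227+0.631\cdot1.227)e_n>1.001e_n.$$
Thus some $t_n$ is at least $1$. By (1), $\kappa\le0.191$.

(3) If $t_{n+1}\le t_n$, then $t_{n+2}=\Psi(h,m_{n+1},t_{n+1})\le\Psi(h,m_n,t_n)=t_{n+1}$. The sequence would then stay below $1$, contrary to $h>\kappa$. $\square$

**Theorem 3.4** *Assume (A), (C) and $h=M_0\eta<\kappa$. Put $\bar t=\sup_nt_n$ and suppose that $\bar U(x_0,\bar t/M_0)\subseteq\mathcal D$. Then (JM) is well defined, the points $x_n,z_n$ lie in this ball, and $x_n$ converges to a zero $x^*$ of $F$. Moreover,*
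$$M_0\|x_n-x^*\|\le t_n+m^*-2m_n\le2(h/\kappa)^{n+1}.\tag{3.7}$$
*The radius $\bar t/M_0$ is at most $\eta/\kappa$, and at most $24\eta/19$ if $h\le0.19$.*

*Proof* Replace $F$ by $x\mapsto M_0\Gamma F(x_0+x/M_0)$. This change commutes with (JM). We may thus assume that $x_0=0$, $M_0=1$ and
$$F(x)=x-\Phi(x),\qquad\|\Phi(0)\|\le h,\qquad\|\Phi'(x)\|\le\|x\|.\tag{3.8}$$
If $\|x\|\le\alpha$ and $\|y-x\|\le\beta-\alpha$, the mean value inequality gives
$$\|\Phi(y)-\Phi(x)\|\le\varphi(\beta)-\varphi(\alpha).\tag{3.9}$$
Let $p_0=0$ and $p_{n+1}=\Phi(p_n)$. By (3.9), $\|p_n\|\le m_n$ and $\|p_{n+1}-p_n\|\le\Delta_n$. Hence $p_n$ converges to a zero $x^*$, and $\|x^*-p_n\|\le m^*-m_n$.

We compare (JM) with this sequence by proving the implication
$$\|x_n-p_n\|\le t-m_n\quad\Longrightarrow\quad\|x_{n+1}-p_{n+1}\|\le\Psi(h,m_n,t)-m_{n+1}.\tag{3.10}$$
Here $t<1$, and $\mathcal D$ is assumed to contain the ball of radius $\max\{t,\Psi(h,m_n,t)\}$.

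Let $r,s$ be given by (3.1) with $m=m_n$. We have $\|x_n\|\le t$. By (3.9),
$$\|\Phi(x_n)-p_{n+1}\|\le\varphi(t)-m_{n+1}.$$
Consequently $\|\Phi(x_n)\|\le\varphi(t)$, and $R=\Phi(x_n)-x_n$ satisfies
$$\|R\|\le(\varphi(t)-m_{n+1})+\Delta_n+(t-m_n)=r.$$
Put $E=\Phi'(x_n)$. Since $\|E\|\le t$, the inverse $A=(I-E)^{-1}$ exists. The point
$$z_n=\tfrac13x_n+\tfrac23\big(\Phi(x_n)+(A-I)R\big)\tag{3.11}$$
has norm at most $s$, so it lies in $\mathcal D$ by (3.5). With $Z=\Phi'(z_n)$, the step (1.2) reads
$$x_{n+1}=\Phi(x_n)+(T-I)R.\tag{3.12}$$
Lemma 3.2 now gives (3.10).

By induction, $\|x_n-p_n\|\le e_n$. This proves the first inequality in (3.7). The middle term of (3.7) equals $e_n+\sum_{j\ge n}\Delta_j$. The remaining assertions follow from Lemma 3.3(1) and (2), on letting $h'\uparrow\kappa$ or taking $h'=0.19$. $\square$

## 4 Lower bounds for the analysis of (JM) using $M_0$

Fix $h>0$ and $n\ge1$ such that $t_0,\dots,t_{n-1}<1$. Let $\mathcal X=\ell_1^{4n+5}$. Its basis consists of a vector $f_0$ and of blocks $\{f_j,a_j,b_j,c_j\}$ for $1\le j\le n+1$. Let $\xi$ be the $f_0$-coordinate, and let $\beta_j$ be the sum of the four coordinates in block $j$. Define the quadratic map
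$$\Phi_0(x)=\varphi(\xi)f_0+\sum_{j=1}^n\big(\xi\beta_j+\tfrac12\beta_j^2\big)f_{j+1}.\tag{4.1}$$
Its nonzero partial derivatives are $\xi f_0+\sum_{j\le n}\beta_jf_{j+1}$ and $(\xi+\beta_j)f_{j+1}$. Hence $\|\Phi_0'(x)\|\le\|x\|$.

The next lemma prescribes derivatives at finitely many points at almost no cost in $M_0$. We write $|\cdot|$ for the Euclidean norm and $E^{(i)}$ for column $i$ of a matrix $E$.

**Lemma 4.1** *Let $Y\subset\mathcal X$ be a finite set whose points have Euclidean distance at least $2\ell>0$ from one another and from $0$. For each $y\in Y$, let $E_y$ be a matrix with $\|E_y\|\le\|y\|$, and let $I_y$ be a set of at most $k$ indices. For $0<\delta\le1$, there is a $C^\infty$ map $\Phi:\mathcal X\to\mathcal X$ with the following properties.*

1. *$\Phi=\Phi_0$ on $Y$ and outside the Euclidean balls of radius $\ell$ about its points.*
2. *For $y\in Y$, $\partial_i\Phi(y)$ equals $E_y^{(i)}$ if $i\in I_y$, and equals $\partial_i\Phi_0(y)$ otherwise.*
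3. *$\|\Phi'(x)\|\le(1+C\delta)\|x\|$ for all $x$.*
4. *$\|\Phi^{(q)}(x)\|\le C\delta^{1-q}$ for $\|x\|\le1$ and $q=2,3,4$.*

*The constant $C>0$ depends only on $k$ and $\ell$.*

*Proof* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put $\omega_y(x)=\omega(|x-y|^2/\ell^2)$. The partial derivatives of $\omega_y$ of order at most four are bounded in terms of $\ell$ alone.

Choose a linear functional $\lambda_y$ of norm $1/\|y\|$ with $\lambda_y(y)=1$. The maps
$$V_{y,i}(x)=\lambda_y(x)E_y^{(i)}-\partial_i\Phi_0(x)$$
are linear and have norm at most $2$. Set
$$\Phi(x)=\Phi_0(x)+\sum_{y\in Y}\omega_y(x)\sum_{i\in I_y}\delta\arctan\Big(\frac{(x-y)_i}\delta\Big)V_{y,i}(x).$$
Properties 1 and 2 are immediate.

At any point $x$, at most one $y$ contributes, and in that case $\|x\|\ge|x|\ge\ell$. For $i\in I_y$,
$$\partial_i\Phi(x)=(1-\vartheta)\,\partial_i\Phi_0(x)+\vartheta\,\lambda_y(x)E_y^{(i)}+O\big(\delta(1+\|x\|)\big),$$
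where $\vartheta=\omega_y(x)\arctan'((x-y)_i/\delta)\in[0,1]$. For $i\notin I_y$, the same holds with $\vartheta=0$. The convex combination has norm at most $\|x\|$, and the implied constant depends only on $k,\ell$. This proves property 3.

The product rule bounds every partial derivative of order $q\in\{2,3,4\}$ on the unit ball by $C\delta^{1-q}$. This proves property 4. $\square$

**Theorem 4.2** *In each of the following cases there is a $C^\infty$ map $F$ on a finite-dimensional space $\ell_1^k$ that satisfies (A), (B) and (C) on the whole space and has the stated properties.*

*(1) Let $0<h<\kappa$, $n\ge1$ and $\varepsilon>0$ be given. Then $\eta=h$, $M_0\le1+\varepsilon$, and (JM) converges to a zero $x^*$. With the sequences (3.2) belonging to $h$,*
$$\|x_j-x_0\|=t_j,\qquad\|x_j-x^*\|=t_j+m^*-2m_j\qquad(0\le j\le n).$$

*(2) Let $h_1>\kappa$ be given. Then $M_0\eta<h_1$, and (JM) is well defined but eventually alternates between two distinct points.*

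*Proof* We first construct points and derivatives that give equality in (3.10). Suppose that $j<n$ and
$$x_j=m_jf_0+q_j,\tag{4.2}$$
where $q_j$ is a nonnegative vector of norm $e_j$ in block $j$. For $j=0$, take $q_0=0$ and regard block $0$ as empty. Then $\|x_j\|=t_j$, and
$$\begin{aligned}
\Phi_0(x_j)&=m_{j+1}f_0+(\varphi(t_j)-m_{j+1})f_{j+1},\\
R:=\Phi_0(x_j)-x_j&=\Delta_jf_0-q_j+(\varphi(t_j)-m_{j+1})f_{j+1}.
\end{aligned}$$
Write $a,b,c$ for $a_{j+1},b_{j+1},c_{j+1}$. Define $E$ and $Z$ on basis vectors as follows, and let them vanish on the remaining ones.

| Basis vector | $f_0,\ f_{j+1}$ | each vector of block $j$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|
| Image under $E$ | $t_ja$ | $-t_ja$ | $t_ja$ | $-t_jc$ | $t_jc$ |
| Image under $Z$ | $s_jb$ | $-s_jb$ | $-s_jc$ | $s_ja$ | $-s_ja$ |

Then $\|E\|=t_j$, $\|Z\|=s_j$, $ER=t_jr_ja$ and $ZR=s_jr_jb$. A nonempty word in $E,Z$ sends $R$ to $r_j$ times the corresponding monomial in $t_j,s_j$, times

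- $a$, if the word contains no $Z$ or two letters $Z$;
- $b$, if it is the word $Z$;
- $-c$, if it is any other word with one $Z$.

These signs agree with those in (3.4). Hence $(T-I)R$ is a nonnegative combination of $a,b,c$ with norm exactly $Q(t_j,s_j)r_j$.

Define $z_j$ and $x_{j+1}$ by (3.11) and (3.12), with $\Phi_0$ in place of $\Phi$. Since $(A-I)R=t_jr_ja/(1-t_j)$, all terms in (3.11) are nonnegative, and $\|z_j\|=s_j$. Also, $x_{j+1}$ again has the form (4.2).

The points $x_0,z_0,x_1,z_1,\dots,x_n$ have strictly increasing $f_0$-coordinates, so they are distinct. Use Lemma 4.1 to prescribe $E$ at $x_j$ for $1\le j<n$, and $Z$ at $z_j$ for $0\le j<n$. At $x_0=0$ the derivative is already $E=0$.

It suffices to prescribe the at most nine columns listed in the table. Their span contains $R$ and is invariant under $E$ and $Z$. Moreover, $\|\Phi'(x_j)\|\le t_j<1$ by property 2. Thus (JM) for $F=I-\Phi$ produces exactly $x_0,\dots,x_n$.

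Conditions (A) and (C) hold with $\eta=h$ and $M_0=1+C\delta$. Condition (B) holds with finite constants because $\Phi-\Phi_0$ has compact support.

(1) For small $\ell$, the fixed point $x^*=m^*f_0$ of $\Phi_0$ is also fixed by $\Phi$. Choose $\delta$ so that $C\delta\le\varepsilon$ and $M_0h<\kappa$. Then Theorem 3.4 applies. Its limit is $x^*$, since $\|\Phi'\|<1$ in the open ball of radius $1/M_0$, which therefore contains only one zero. The stated equalities follow from (4.2).

(2) Take $h\in(\kappa,h_1)$, and let $n$ be the first index with $t_n\ge1$. By continuity and Lemma 3.3(1), we may increase $h$ slightly so that $t_n>1$ while the earlier terms remain below $1$.

Put $u=\Lambda a_{n+1}$ with $\Lambda$ large. Then $\Phi_0(\pm u)=hf_0$. We add the three steps
$$x_n\longmapsto u\longmapsto-u\longmapsto u.$$
For each such step $x\mapsto x'$, both $d=x'-x$ and $R=\Phi_0(x)-x$ are nonzero. Choose a positive multiple $J$ of an orthogonal matrix with $Jd=R$. Prescribe $\Phi'=I-J$ at both $x$ and $x+\frac23d$. Then the Newton correction is $d$ and $B=0$, so (JM) sends $x$ to $x'$.

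As $\Lambda\to\infty$, the matrix $J$ tends to zero in the first step and stays bounded in the other two. The additional points are
$$x_n,\qquad\tfrac13(x_n+2u),\qquad\pm u,\qquad\pm\tfrac13u.$$
The first has norm greater than $1$, and the norms of the others tend to infinity. For large $\Lambda$, all the points are therefore distinct, and the norm condition of Lemma 4.1 holds at each of them. Apply that lemma to the old and new points together, with $\delta$ so small that $(1+C\delta)h<h_1$. $\square$

The error bound in (3.7) depends continuously on $M_0$ and $\eta$. Hence Theorem 4.2(1) shows that its middle term is the exact worst case under (A) and (C) at every step, even among smooth maps.

We now restore a bound on $K_0/M_0$. Let $H(\rho)$ be the supremum of the numbers $h$ with the following property. In all Banach spaces, whenever (A), (B) and (C) hold on $\mathcal D=\bar U(x_0,1/M_0)$ with
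$$K_0\le\rho M_0,\qquad M_0\eta\le h,$$
the method (JM) is well defined in $\mathcal D$ and converges to a zero of $F$.

**Theorem 4.3** *There are absolute constants $c,C>0$ such that, for all sufficiently large $\rho$,*
$$\kappa+\frac c\rho\le H(\rho)\le\kappa+\frac C\rho.$$

*Proof* *Upper bound.* Let $\kappa<h<0.192$, and let $n$ be the first index with $t_n\ge1$. By Lemma 3.3 and Table 1, we have $t_j\ge t_2>0.234$ for $2\le j\le n$, whereas $m^*<0.216$. Also, $e_1=\frac12h^2(1+h)>0.02$. Thus $e_j>0.01$ for $1\le j\le n$.

Consider the points $0,z_0,x_1,\dots,z_{n-1}$ constructed at the start of the last proof. For $j\ge1$, the functional $\beta_j$ equals $e_j$ at $x_j$ and $e_j/3$ at $z_j$. It vanishes at $0$, at $z_0$, and at all points after $z_j$. Its Euclidean norm is $2$, and $|z_0|=2h/3$. All these points are therefore more than $0.001$ apart.

Lemma 4.1 now applies with $k=9$ and $\ell=0.0005$, so its constant is independent of $h$ and $n$. It gives $M_0=1+C_1\delta$ and $K_0\le C_2/\delta$ on $\mathcal D$, with absolute constants $C_1,C_2$. Take $\delta=C_2/\rho$. Since $\|x_n\|\ge1>1/M_0$, the iteration leaves $\mathcal D$. Hence $H(\rho)\le(1+C_1C_2/\rho)h$. Let $h\downarrow\kappa$.

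*Lower bound.* We proceed in three steps.

*Step 1: a gain at the second iterate.* Normalize as in (3.8), with $0.19\le h\le0.192$ and $\rho\ge3$. Then $\Phi'$ has Lipschitz constant at most $\rho$. Put $d=\Phi(0)$ and $Z=\Phi'(\frac23d)$. We have
$$\Phi(x_1)-x_1=\big[\Phi(x_1)-\Phi(d)\big]+\Big[\int_0^1\Phi'(\theta d)d\,d\theta-\tfrac34Zd\Big]-\tfrac98Z^2d.$$
The first term has norm at most $\varphi(t_1)-m_2$, and the last at most $h^3/2$.

On the interval $[\frac23,\frac23+\frac1\rho]$, write $\Phi'(\theta d)=Z+(\Phi'(\theta d)-Z)$ and use the Lipschitz bound. Elsewhere use (3.8). The middle term then has norm at most
$$h^2\Big[\Big(\frac12-\frac2{3\rho}\Big)+\frac1{2\rho}+\frac23\Big(\frac34-\frac1\rho\Big)\Big]=h^2\Big(1-\frac5{6\rho}\Big).$$
Since $r_1=\varphi(t_1)-m_2+h^2+h^3/2$, we get $\|\Phi(x_1)-x_1\|\le r_1-5h^2/(6\rho)$. Also $Q(t_1,s_1)>\frac12$, so (3.12) gives $\|x_2-p_2\|\le e_2-0.01/\rho$.

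Displaying the dependence on $h$, define
$$u_2=t_2(h)-0.01/\rho,\qquad u_{n+1}=\Psi(h,m_n(h),u_n).$$
Then $u_n\ge m_n(h)$. By (3.10), it suffices to show that $u_n<1$ and $u_n\to m^*(h)$ when $h=\kappa+c/\rho$.

*Step 2: the sequence at the threshold.* From now on, $t_n,m_n,m^*$ without an argument belong to $h=\kappa$.

Every $t_n$ is less than $1$. Otherwise, by continuity, the first exception would equal $1$. Then (3.3) would give $t_{n+1}(h)\to\infty$ as $h\uparrow\kappa$, which is impossible.

By Lemma 3.3(3) and continuity, $t_n$ is non-decreasing. Its limit $\tau$ exceeds $0.234>m^*$, and $\tau<1$ by (3.3). Both $m^*$ and $\tau$ are fixed points of the strictly convex function $\Psi(\kappa,m^*,\cdot)$. Its derivative at $\tau$ therefore exceeds $1$. Consequently, there are $\alpha,\varepsilon_0>0$ and $n_0\ge2$ such that
$$\partial_t\Psi(\kappa,m_n,t)\ge1+\alpha\qquad(n\ge n_0,\ t_n-\varepsilon_0\le t\le t_n).\tag{4.3}$$

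*Step 3: the gain persists.* Let $C_3$ bound $\partial_h\Psi$ for $\kappa\le h\le0.192$, $0\le m\le m^*$ and $m\le t\le\tau$.

The number $u_{n_0}$ is a smooth function of $(h,1/\rho)$ near $(\kappa,0)$. At that point it equals $t_{n_0}$, and its derivative with respect to $1/\rho$ is negative because $\partial_t\Psi>0$. We can therefore choose $c_1>0$, and then $0<c<\alpha c_1/C_3$, with the following property. For all large $\rho$, if $h=\kappa+c/\rho$ and $\varepsilon=c_1/\rho$, then
$$u_2,\dots,u_{n_0}<1,\qquad u_{n_0}\le t_{n_0}-\varepsilon,\qquad\varepsilon\le\varepsilon_0.$$
Since $m_n(h)\ge m_n$, inequality (4.3) gives, for $n\ge n_0$,
$$\Psi(h,m_n(h),t_n-\varepsilon)\le t_{n+1}-\varepsilon-(\alpha c_1-C_3c)/\rho.\tag{4.4}$$
By induction, $u_n\le t_n-\varepsilon<1$ for all $n\ge n_0$.

Letting $n\to\infty$ in (4.4) gives $\Psi(h,m^*(h),\tau-\varepsilon)<\tau-\varepsilon$. By convexity,
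$$\Psi(h,m^*(h),t)<t\qquad\text{for }m^*(h)<t\le\tau-\varepsilon.$$
The number $\bar u=\limsup u_n$ lies in $[m^*(h),\tau-\varepsilon]$ and satisfies $\bar u\le\Psi(h,m^*(h),\bar u)$. Hence $\bar u=m^*(h)$, and $u_n\to m^*(h)$. $\square$

**Example 4.4** Let $\mathcal X=\mathcal Y=\mathbb R$, $x_0=0$ and
$$F(x)=x-0.18-\int_0^x\theta\sin(100\theta)\,d\theta.$$
Here $\eta=0.18$ and $M_0=1$. Theorem 3.4 shows that (JM) converges and that $|x_n|<0.228$. On the other hand, $F''(\pi/20)=5\pi$ and $\pi/20<\eta$. Thus $M\eta>2.8$ on every domain containing $\bar U(0,\eta)$, and neither convergence theorem of [1] applies.

**Remarks 4.5** (1) The examples in Theorem 4.2(2) have growing dimension as $h_1\downarrow\kappa$. A larger threshold is not excluded in a Hilbert space or in a fixed dimension.

(2) We do not decide the case $M_0\eta=\kappa$ under (A) and (C) alone. If (A), (B) and (C) hold on $\bar U(x_0,1/M_0)$ with any finite constants, Theorem 4.3 gives convergence in this case too. For such operators, $M_0\eta\le\kappa$ is therefore exactly the weakest sufficient condition on $M_0\eta$ alone.

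## 5 Conclusions

For $M,N>0$, the least constant for the quadratic majorant of (JM) is $K_0$, and it works on the whole range $K_0\eta\le\frac12$. Under the center-Lipschitz condition, the recursion (3.2) gives the exact worst-case errors over Banach spaces for $M_0\eta<\kappa$, where $0.190\le\kappa\le0.191$. On the ball of radius $1/M_0$, the best bound on $M_0\eta$ decreases to $\kappa$ as the permitted ratio $K_0/M_0$ grows, and its excess over $\kappa$ has exact order $M_0/K_0$.
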